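# Label Smoothing Is Clipping: Neural Collapse and Calibration at the Global Optimum of Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Label smoothing often gives better calibration than cross-entropy, yet the order reverses once both models are temperature scaled. Guo et al. (2025) attribute the reversal to neural collapse. We prove this connection for binary classification with fully connected ReLU networks of any depth $L\ge3$ and any width.

First, we determine the global minimizers under small weight decay whenever the support vectors have within-class standard deviation at most the gap between the classes. This condition has the best possible constant. Cross-entropy returns the maximum-margin score and does not collapse. Label smoothing returns the same score clipped at the margin, and its features collapse on training and test inputs.

We then study high-dimensional data on which both networks fit noisy labels and attain the Bayes error. One temperature calibrates the cross-entropy network, while no temperature calibrates the smoothed one. On Gaussian mixtures we compute the remaining calibration error. It can be almost as large as that of a classifier that always reports certainty.

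## 1 Introduction

Label smoothing (Szegedy et al., 2016) changes how confident a network is. Guo et al. (2025) compare it with cross-entropy through neural collapse (Papyan et al., 2020) and report four effects related to confidence.

- Smoothing leaves less within-class variability in the last layer (NC1).
- The smoothing parameter $\delta$ acts like a temperature, and a suitable $\delta$ improves calibration.
- After temperature scaling, the smoothed network is the worse calibrated of the two.
- Misclassified test points move toward the mean of the wrong class.

They propose that excessive collapse causes the third effect. Their theory uses the unconstrained feature model, which cannot test this proposal: it has no test inputs, and both losses collapse completely in it (Zhou et al., 2022). A proof needs the function that a trained deep network computes away from its training set. We determine that function and derive all four effects from it.

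**Background and Related Work**

Müller et al. (2019) documented the calibration benefit of smoothing. Wang et al. (2021) observed that it is lost after post-hoc calibration. Xia et al. (2024) found that smoothing also harms the detection of errors, and explained this through the logit gradients.

On the theoretical side, Beck et al. (2026) analyze logit regularization for linear classifiers, and Clarté et al. (2023) analyze temperature scaling for random features. Chidambaram and Ge (2024) prove that temperature scaling can fail for interpolators that satisfy a local regularity assumption. Jacot et al. (2024) and Súkeník et al. (2025) prove collapse beyond unconstrained features, on the training set.

Exact descriptions of trained ReLU networks are known in special cases. Ergen and Pilanci (2021) treat deep networks on whitened or rank-one data. Linear decision boundaries arise in two-layer leaky ReLU networks on symmetric data (Lyu et al., 2021) and on nearly orthogonal data (Frei et al., 2023). Timor et al. (2023) show that layers approach rank one on average as depth grows. To our knowledge, no earlier work derives the calibration reversal from the training objective of a deep network.

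**Our Contributions**

1. We solve the training problem at every depth $L\ge3$ and every width under a sharp spectral condition (Theorem 3.2). As weight decay vanishes, both losses give the same decision boundary. Only label smoothing clips the score, and only it produces NC1 (Corollary 3.3).
2. We prove the calibration reversal in a model with constant test error (Theorem 4.1). The cross-entropy network fits every noisy label, yet one temperature turns its output into the true posterior. No post-processing of the smoothed output does so.
3. For Gaussian mixtures we find the threshold at which temperature scaling fails, and the exact size of the failure (Theorem 4.2). If the test error is $\varepsilon$, abstaining on half the inputs reduces it to about $\varepsilon^4$ under cross-entropy. Under label smoothing the best exponent can be arbitrarily close to one.

## 2 Preliminaries

### 2.1 The Problem Setup

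The data are $(x_i,y_i)_{i\le N}$ with $y_i\in\{\pm1\}$, and both labels occur. Write $\sigma(t)=t_+=\max(t,0)$. A network of depth $L$ computes

$$
h_0=x,\qquad h_l=\sigma(W_lh_{l-1}+b_l)\quad(1\le l<L),\qquad f(x)=W_Lh_{L-1}+b_L .
$$

The scalar $f$ is the difference of the two logits, and $h=h_{L-1}$ is the last-layer feature. We minimize

$$
\mathcal L=\frac1N\sum_i\ell_\delta(y_if(x_i))+\frac\lambda2\sum_{l=1}^L\|W_l\|_F^2 . \tag{1}
$$

As in Savarese et al. (2019), biases are not penalized.

### 2.2 Training Losses

For two classes, the loss with smoothing parameter $\delta\in[0,1)$ is

$$
\ell_\delta(t)=\log(1+e^{-t})+\delta t/2 .
$$

Cross-entropy is the case $\delta=0$. For $\delta>0$ the loss is minimized at $a^\delta=\log(2/\delta-1)$, and we set $a^0=\infty$. Define

$$
\bar\ell_\delta(t)=\ell_\delta(\min(t,a^\delta)),\qquad \operatorname{clip}_a(t)=\max(-a,\min(t,a)).
$$

The capped loss $\bar\ell_\delta$ is convex, continuously differentiable, nonincreasing and at most $\ell_\delta$.

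### 2.3 Metrics

We use $NC_1=\frac12\operatorname{tr}(\Sigma_W\Sigma_B^\dagger)$, where $\Sigma_W$ and $\Sigma_B$ are the within-class and between-class covariances of the training features.

Let $S(t)=1/(1+e^{-t})$. A logit function $F$ has confidence $C=S(|F(x)|)$. Its expected calibration error (C. Guo et al., 2017), before and after the best temperature scaling, is

$$
\mathrm{ECE}(F)=\mathbb E\,\big|\mathbb P(yF(x)>0\mid C)-C\big|,\qquad
\mathrm{ECE}^*(F)=\inf_{T>0}\mathrm{ECE}(F/T).
$$

Both are computed on the test distribution. A classifier that always reports certainty has ECE equal to its test error.

## 3 Theoretical Analysis of Cross-Entropy and Label Smoothing Losses

All proofs are in the appendix.

### 3.1 Global Optimizers of Deep ReLU Networks

Suppose the training set is linearly separable. Let $g(x)=\langle w,x\rangle+c$ be the support vector machine, which minimizes $\|w\|$ subject to $y_ig(x_i)\ge1$. With $\gamma=1/\|w\|$, the gap between the classes is $2\gamma$.

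A *dual vector* is a vector $\alpha\ge0$ that sums to one on each class, is supported where $y_ig(x_i)=1$, and satisfies $\sum_i\alpha_iy_ix_i=2\gamma^2w$. Let $\bar x_\pm$ be the $\alpha$-weighted class means. The within-class covariance of the support vectors is

$$
\Sigma_\alpha=\frac12\sum_i\alpha_i(x_i-\bar x_{y_i})(x_i-\bar x_{y_i})^\top .
$$

**Assumption 3.1.** The training set is linearly separable, and:

(a) $\|\Sigma_\alpha\|_{\rm op}\le4\gamma^2$ for every dual vector $\alpha$;

(b) each class has two points whose margins $y_ig(x_i)$ are distinct and exceed one.

Part (a) involves only the support vectors, and it bounds their spread one direction at a time. Part (b) says that some examples are easier than others.

**Theorem 3.2 (Global Optimizer).** *Let Assumption 3.1 hold, and fix $L\ge3$ and $\delta\in[0,1)$. There is $\lambda_0>0$ such that, for all $\lambda\in(0,\lambda_0)$ and all widths, (1) has a global minimizer and every global minimizer satisfies the following.*

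*(i) Every $W_l$ has rank one, and $f=\varphi\circ g_\lambda$. Here $\varphi$ is nondecreasing and 1-Lipschitz, and $g_\lambda=\langle w_\lambda,\cdot\rangle+c_\lambda$ solves*

$$
\min_{w',c'}\ \frac1N\sum_i\bar\ell_\delta\big(y_i(\langle w',x_i\rangle+c')\big)+\frac{\lambda L}2\|w'\|^{2/L}. \tag{2}
$$

*Moreover, $\prod_l\|W_l\|_F=\|w_\lambda\|$. With $\mu_\lambda=\gamma\|w_\lambda\|$, we have $\mu_\lambda\to a^\delta$ and $g_\lambda/\mu_\lambda\to g$ as $\lambda\to0$.*

*(ii) If $\delta=0$, then $\varphi(t)=t$ between the smallest and the largest training score $g_\lambda(x_i)$.*

*(iii) If $\delta>0$, then $\varphi=\operatorname{clip}_{a^\delta}$, except possibly in the two gaps between consecutive training scores that contain $\pm a^\delta$. As $\lambda\to0$, $\varphi\to\operatorname{clip}_{a^\delta}$ uniformly.*

Thus, as weight decay vanishes, the smoothed network converges at every input to

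$$
F_\delta=a^\delta\operatorname{clip}_1(g),\qquad\delta>0 . \tag{3}
$$

The parameter $\delta$ survives only as a temperature. Under cross-entropy the logits diverge, and we write $F_0$ for any subsequential limit of $f/\mu_\lambda$. It is a nondecreasing function of $g$, equal to $g$ throughout the range of the training scores. All these limits have the same sign at every input.

### 3.2 Label Smoothing Induces NC1

**Corollary 3.3 (Neural Collapse).** *Consider the minimizers of Theorem 3.2.*

*(i) If $\delta=0$, then as $\lambda\to0$, $NC_1$ converges to the $NC_1$ of the scalar features $g(x_i)$. This limit is positive and does not depend on depth or width.*

*(ii) If $\delta>0$, then $NC_1\to0$. Moreover, at each $\lambda<\lambda_0$ the feature map $h$ is exactly constant on each of the half-spaces $\{f=a^\delta\}$ and $\{f=-a^\delta\}$.*

A test point in the wrong half-space therefore receives exactly the feature of the easy training points of the wrong class.

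### 3.3 Beyond the Spectral Condition

The normalized margin of a network is $\min_iy_if(x_i)/\prod_l\|W_l\|_F$. Fix a common hidden width, and let $\gamma_L$ be the supremum of this quantity at depth $L$. On any dataset, smoothing costs at most the margin gained from two layers.

**Proposition 3.4 (Arbitrary Data).** *Suppose $\gamma_{L-2}>0$, and take global minimizers of (1) as $\lambda\to0$. If $\delta=0$, their normalized margins tend to $\gamma_L$. If $\delta>0$, the lower limit is at least $\gamma_{L-2}$. Furthermore, $\gamma_{L-2}/\gamma_L\to1$ as $L\to\infty$.*

The case $\delta=0$ is the classical margin argument (Rosset et al., 2003; Wei et al., 2019).

**Proposition 3.5 (Sharpness).** *For every $C>4$ there is a planar dataset satisfying Assumption 3.1(b), with $\|\Sigma_\alpha\|_{\rm op}=C\gamma^2$, on which $\gamma_2>\gamma$ at width two. On it, Theorem 3.2(i) fails for every $\delta$ and every $L\ge4$.*

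## 4 Label Smoothing and Model Calibration

### 4.1 Data Model

We use the signal-plus-nuisance model of benign overfitting, as in Shamir (2022). The label $y$ is uniform, a real variable $r$ is independent of $y$, and

$$
x=(s,\xi),\qquad s=yr,\qquad \xi\sim\mathcal N\Big(0,\frac{\kappa N}dI_d\Big),\qquad \kappa=\mathbb E[r(1-r)_+]>0 . \tag{4}
$$

The nuisance $\xi$ is independent of $(y,r)$, and $d\ge N^3$. Training and test points are independent draws from (4).

The formula for $\kappa$ only fixes units. If $r$ has positive mean and finite variance, any nuisance level can be brought to this form by rescaling $x$. In these units the learned score satisfies $g\approx s$ on test points.

All limits below are in probability over the training set, as $N\to\infty$. They hold for every depth $L\ge3$, all widths and every $\delta\in(0,1)$.

### 4.2 Theoretical Results

For the first result, let $s$ have an even density that is positive on $(-B,B)$ and zero outside, where $1<B<3$. Let $\mathbb P(y=1\mid s)=S(\theta s)$ with $\theta>0$. This has the form (4) when $\kappa>0$. We assume

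$$
\mathbb E[r^2(1-r)_+]<(3-B)\,\kappa . \tag{5}
$$

For example, (5) holds when $s$ is uniform on $[-2,2]$ and $\theta\ge6$.

**Theorem 4.1 (Calibration Reversal).** *Let $\varepsilon>0$ be the Bayes error of this model. Assumption 3.1 holds with probability tending to one, and there is a constant $\mathcal E^*\in(0,\varepsilon)$ with the following properties.*

*(i) Both $F_0$ and $F_\delta$ have zero training error, and their test errors tend to $\varepsilon$.*

*(ii) Before temperature scaling, the cross-entropy minimizer has ECE tending to $\varepsilon$ as $\lambda\to0$ and then $N\to\infty$. For some $\delta^*\in(0,1)$, $\mathrm{ECE}(F_{\delta^*})\to\mathcal E^*$.*

*(iii) After temperature scaling, $\mathrm{ECE}^*(F_0)\to0$, whereas $\mathrm{ECE}^*(F_\delta)\to\mathcal E^*$.*

*(iv) The $L^1$ distance from $S(\theta F_0)$ to the posterior $\mathbb P(y=1\mid x)$ tends to zero. Every function of $F_\delta$ stays a fixed positive distance from the posterior.*

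*(v) The probability that $yF_\delta(x)=-a^\delta$ tends to $\mathbb P(r<-1)>0$.*

The constant $\mathcal E^*$ may be small. The next theorem shows when the remaining calibration error is comparable to the test error. Fix constants $m>1$ and $\nu\in(m,m+3)$, and take

$$
r\sim\mathcal N(m,\tau^2),\qquad \tau=\nu/\sqrt{2\log N}.
$$

Then (4) is a mixture of two Gaussians with a common covariance. Its Bayes error is $\varepsilon=N^{-m^2/\nu^2+o(1)}$, so polynomially many training labels contradict the Bayes rule. The parameter $m$ is the ratio of a typical margin to the smallest training margin. Define

$$
\Psi(u)=1-\int_0^\infty\frac{2\cosh z}{1+e^{2uz}}\,dz,\qquad u\ge1 .
$$

This function increases continuously and strictly from $\Psi(1)=0$ to $\Psi(\infty)=1$.

**Theorem 4.2 (Gaussian Mixtures).** *Assumption 3.1 holds with probability tending to one, and:*

*(i) Both $F_0$ and $F_\delta$ have zero training error and test error $(1+o(1))\varepsilon$.*

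*(ii) After temperature scaling,*

$$
\frac{\mathrm{ECE}^*(F_0)}\varepsilon\to0,\qquad
\frac{\mathrm{ECE}^*(F_\delta)}\varepsilon\to\Psi\big(\max(1,m/4)\big).
$$

*(iii) The rule that accepts when $|F_0|\ge m$ accepts half the inputs asymptotically, with conditional error $\varepsilon^{4+o(1)}$. Every acceptance rule based on $F_\delta$, at any positive coverage, has conditional error at least $\varepsilon^{(1+1/m)^2+o(1)}$.*

Clipping gives almost every input the logit of a point on the margin. To report the high accuracy of this bulk, the temperature must be low. When $m>4$, that temperature makes the points near the decision boundary overconfident.

This confirms that collapse causes the reversal, and it refines the mechanism proposed by Guo et al. (2025). In the Gaussian model, only a vanishing share of the errors collapse onto the wrong class. The collapse of the *correctly* classified points is enough.

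## 5 Discussion

Two ReLU layers can clip a scalar at the same cost as passing it along. Label smoothing rewards this clip and cross-entropy does not. In our setting, that difference explains the stronger collapse, the role of $\delta$ as a temperature, and the calibration reversal. It also shows that NC1 can change from a positive constant to zero with no change in the decision boundary.

The results concern two classes, so they say nothing about the geometry of the class means (NC2). They describe global minimizers with unpenalized biases, and we do not prove that gradient descent finds them. In Section 4, weight decay vanishes before $N$ grows, and the condition $d\ge N^3$ is not optimized. The main open problem is the multiclass case, where the low-rank bias of depth competes with the simplex of logits that smoothing demands.

## Appendix A: Basics

**Balancing.** Write $P=\prod_l\|W_l\|_F$. The network is $P$-Lipschitz. By the AM–GM inequality, its penalty is at least $\frac{\lambda L}2P^{2/L}$, with equality exactly when the layer norms agree. When $P>0$, rescaling weights and biases equalizes the norms without changing $f$.

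**Clipping.** We have

$$
\operatorname{clip}_a(t)=a-\sigma\big(2a-\sigma(t+a)\big). \tag{6}
$$

So two extra layers clip a network without changing $P$. A further layer can pass along a nonnegative scalar, again without changing $P$.

Let $\alpha\ge0$ sum to one on each class. Draw $X_+$ and $X_-$ independently from the two classes with these weights, and define

$$
Q_\alpha(f)=\mathbb E\big(f(X_+)-f(X_-)\big)_+,\qquad
\Gamma_\alpha=\max_{\|v\|=1}Q_\alpha(\langle v,\cdot\rangle).
$$

The next lemma peels off one layer at a time, as in Neyshabur et al. (2015). It uses a seminorm that ReLU cannot increase, so nothing is lost with depth.

**Lemma A.1.** *Every network satisfies $\sum_i\alpha_iy_if(x_i)\le\Gamma_\alpha P$. Suppose equality holds with $P>0$, and the maximum defining $\Gamma_\alpha$ is attained only at $u$. Then every row of $W_1$ is a multiple of $u$.*

*Proof.* The functional $Q_\alpha$ is sublinear. Hence $|f|_\alpha=\max(Q_\alpha(f),Q_\alpha(-f))$ is a seminorm, and it vanishes on constants. Since $(\sigma(a)-\sigma(b))_+\le(a-b)_+$, we have $|\sigma\circ f|_\alpha\le|f|_\alpha$.

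For a vector-valued function, set $|h|_\alpha^2=\sum_k|h_k|_\alpha^2$. Cauchy–Schwarz in each row gives $|Wh+b|_\alpha\le\|W\|_F|h|_\alpha$. If $v_k$ are the rows of $W_1$, then

$$
\sum_i\alpha_iy_if(x_i)\le|f|_\alpha
\le\prod_{l\ge2}\|W_l\|_F\Big(\sum_k|\langle v_k,\cdot\rangle|_\alpha^2\Big)^{1/2}
\le\Gamma_\alpha P .
$$

Equality in the last step requires $|\langle v_k,\cdot\rangle|_\alpha=\Gamma_\alpha\|v_k\|$ for all $k$, so $v_k\in\mathbb Ru$. ∎

**Lemma A.2.** *Let $\alpha$ be a dual vector with $\|\Sigma_\alpha\|_{\rm op}\le4\gamma^2$. Then $\Gamma_\alpha=2\gamma$, attained only at $u=\gamma w$.*

*Proof.* Take a unit vector $v$, and put $t=\langle v,u\rangle$ and $Z=\langle v,X_+-X_-\rangle$. Then $\mathbb EZ=2\gamma t$. The support vectors of each class lie in a hyperplane normal to $u$, so $\Sigma_\alpha u=0$ and

$$
\operatorname{Var}Z=2v^\top\Sigma_\alpha v\le8\gamma^2(1-t^2).
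$$

The classical mean–variance bound for a positive part gives

$$
\mathbb EZ_+\le\tfrac12\big(\mathbb EZ+\sqrt{\mathbb EZ^2}\big)\le\gamma\big(t+\sqrt{2-t^2}\big).
$$

The right side is below $2\gamma$ unless $t=1$. At $v=u$, the variable $Z$ equals $2\gamma$ identically. ∎

## Appendix B: Proofs for Section 3

Write $\ell_*=\inf\ell_\delta$, $P_\infty=a^\delta/\gamma$ and

$$
\mathcal R(f)=\frac1N\sum_i\bar\ell_\delta(y_if(x_i)).
$$

Let $g_P=\langle w_P,\cdot\rangle+c_P$ minimize $\mathcal R$ among affine functions with slope norm at most $P$, and put $E(P)=\mathcal R(g_P)$. The minimum exists because both labels occur. The function $E$ is nonincreasing, exceeds $\ell_*$ for $P<P_\infty$, and satisfies

$$
E(P)\le\mathcal R(\gamma Pg)\le\bar\ell_\delta(\gamma P). \tag{7}
$$

### B.1 Proof of Theorem 3.2

We reduce (1) to the linear problem (2), and then read the network from the equality cases. Let $P_1$ and $\alpha^P$ be as in Lemma B.1 below.

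**Reduction to the linear problem.** Fix $P\in[P_1,P_\infty)$, and let $f$ be a network with norm product at most $P$. Lemmas A.1 and B.1 give

$$
\sum_i\alpha^P_iy_if(x_i)\le\Gamma_{\alpha^P}P=\sum_i\alpha^P_iy_ig_P(x_i).
$$

The vector $\alpha^P$ is a positive multiple of $(-\bar\ell_\delta'(y_ig_P(x_i)))_i$. By convexity, for some $k>0$,

$$
\mathcal R(f)\ge E(P)+k\sum_i\alpha_i^Py_i\big(g_P(x_i)-f(x_i)\big)\ge E(P). \tag{8}
$$

For $P\ge P_\infty$, the bound $\mathcal R(f)\ge E(P)=\ell_*$ is trivial.

Let $V_\lambda$ be the value of (2), which is attained by coercivity. By (7), $V_\lambda\to\ell_*$, so $V_\lambda<E(P_1)$ for small $\lambda$. A network with product at most $P_1$ then has $\mathcal L>V_\lambda$. A network with product $P>P_1$ has

$$
\mathcal L\ge\mathcal R(f)+\tfrac{\lambda L}2P^{2/L}\ge E(P)+\tfrac{\lambda L}2P^{2/L}\ge V_\lambda . \tag{9}
$$

Conversely, clip a solution of (2) at $a^\delta$ using (6), and balance the layers. If $\delta=0$, clip beyond all training scores. This width-one network has $\mathcal L=V_\lambda$. So minimizers exist, and each attains equality throughout (9).

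Fix a minimizer with product $P$. Then $P$ minimizes $E(P)+\frac{\lambda L}2P^{2/L}$. For $\delta>0$, (7) gives $E(P')-\ell_*=O((P_\infty-P')^2)$ as $P'\uparrow P_\infty$, while the penalty has positive derivative. Hence $P<P_\infty$, which is automatic for $\delta=0$. Also $E(P)\le V_\lambda\to\ell_*$, so $P\to P_\infty$. Set $g_\lambda=g_P$. It solves (2), and Lemma B.1 gives the limits in (i).

**Values on the training set.** Equality in (8), with Lemma A.1, shows that the rows of $W_1$ are multiples of $w_P$. Thus $f=\varphi\circ g_P$ with $\varphi$ 1-Lipschitz.

If $y_ig_P(x_i)<a^\delta$, then $\bar\ell_\delta$ is strictly convex near this margin, so equality in (8) forces $f(x_i)=g_P(x_i)$. Otherwise it forces $y_if(x_i)\ge a^\delta$, and the first equality in (9) forces $y_if(x_i)\le a^\delta$. Since $g_P$ classifies every point correctly,

$$
f(x_i)=\operatorname{clip}_{a^\delta}(g_P(x_i))\quad\text{for all }i. \tag{10}
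$$

**Structure of the layers.** Let $t_-<0<t_+$ be the extreme training scores in $(-a^\delta,a^\delta)$. They exist because $\alpha^P$ has mass on both classes. Choose $x^\pm\in\mathbb Rw_P$ with $g_P(x^\pm)=t_\pm$. By (10),

$$
f(x^+)-f(x^-)=P\|x^+-x^-\|.
$$

So on this pair each linear layer stretches distance by exactly $\|W_l\|_F$, and each ReLU preserves distance.

Let $e_0=w_P/P$, and let $e_l$ be the unit direction of the preactivation increment in layer $l$. Since ReLU preserves the distance, every unit with $e_{l,k}\ne0$ has nonnegative preactivation at both points. The increment of $h_l$ therefore also has direction $e_l$. Equality in the linear layers now gives

$$
W_l=\|W_l\|_F\,e_le_{l-1}^\top .
$$

Hence $h_l=\sigma(e_l\zeta_l+b_l)$, where $\zeta_l=\|W_l\|_F\langle e_{l-1},h_{l-1}\rangle$ is a scalar. Up to a positive factor, the map from $\zeta_l$ to $\zeta_{l+1}$ has slope

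$$
\sum_ke_{l,k}^2\,\mathbf 1\{e_{l,k}\zeta_l+b_{l,k}>0\}.
$$

Each contributing half-line contains the interval $(\zeta_l(x^-),\zeta_l(x^+))$. So the slope is nonnegative, is maximal on that interval, and can only decrease as we move away from it. These properties pass to compositions. Consequently $\varphi$ is nondecreasing, is the identity on $[t_-,t_+]$, is concave on $[t_-,\infty)$ and is convex on $(-\infty,t_+]$. This proves (i) and (ii).

**The plateaus.** Let $\delta>0$. By Assumption 3.1(b), for small $\lambda$ at least two distinct training scores exceed $a^\delta$. By (10), $\varphi=a^\delta$ at every training score that is at least $a^\delta$. Monotonicity and concavity make $\varphi$ constant from the smallest such score onward. In the remaining gap, $t_+\le\varphi\le a^\delta$. Finally $t_+\to a^\delta$, because $g_P\to a^\delta g$. The negative side is symmetric, which proves (iii). ∎

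### B.2 Supporting Lemma

**Lemma B.1.** *For $0<P<P_\infty$ we have $\|w_P\|=P$, and a positive multiple $\alpha^P$ of $(-\bar\ell_\delta'(y_ig_P(x_i)))_i$ sums to one on each class. As $P\uparrow P_\infty$, $g_P/(\gamma P)\to g$.*

*There is $P_1<P_\infty$ such that, for $P\in[P_1,P_\infty)$, the function $g_P$ classifies every point correctly, $\Gamma_{\alpha^P}$ is attained only at $w_P/P$, and $\Gamma_{\alpha^P}P=\sum_i\alpha_i^Py_ig_P(x_i)$.*

*Proof.* Since $P<P_\infty$, some margin is below $a^\delta$, so the derivatives are not all zero. Optimality in $c_P$ makes their sums over the two classes equal. This defines $\alpha^P$.

Put $z_P=\sum_i\alpha_i^Py_ix_i$ and $u=\gamma w$. Then $\langle u,z_P\rangle\ge2\gamma$, so $z_P\ne0$. Optimality in $w_P$ gives $w_P=Pz_P/\|z_P\|$.

Let $M$ be the smallest margin of $g_P$. By (7),

$$
\bar\ell_\delta(M)-\ell_*\le N\big(\bar\ell_\delta(\gamma P)-\ell_*\big).
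$$

For $\delta>0$ this gives $\liminf M\ge a^\delta$, and for $\delta=0$ it gives $M\ge\gamma P-O(1)$. In both cases $g_P/(\gamma P)$ has slope norm $1/\gamma$ and margins at least $1-o(1)$. By uniqueness of the support vector machine, it converges to $g$.

Suppose $y_ig(x_i)>1$. For $\delta>0$, the weight $\alpha_i^P$ is eventually zero. For $\delta=0$, its ratio to the weight of a point on the margin tends to zero. So every limit point of $\alpha^P$ is supported on the margin, and $z_P\to2\gamma u$. Every limit point is therefore a dual vector.

By Lemma A.2 and compactness, all unit maximizers $v$ of $Q_{\alpha^P}(\langle v,\cdot\rangle)$ converge to $u$. Near $u$, we have $\langle v,x_i-x_j\rangle>0$ for every positive $i$ and negative $j$. Hence, for $P$ close enough to $P_\infty$, a maximizer satisfies

$$
\langle v,z_P\rangle=\Gamma_{\alpha^P}\ge Q_{\alpha^P}(\langle w_P/P,\cdot\rangle)\ge\|z_P\|.
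$$

So $v=w_P/P$ and $\Gamma_{\alpha^P}=\|z_P\|$, which gives the last identity. ∎

### B.3 Proof of Corollary 3.3

For $\delta=0$, all training scores lie in $[t_-,t_+]$. There $h$ is a nonconstant affine function of the score. Its $NC_1$ thus equals that of the scalars $g_\lambda(x_i)/\mu_\lambda$. The limit is positive by Assumption 3.1(b).

For $\delta>0$, write $h=\sigma(e\zeta+b)$ for the last hidden layer. The layers are balanced, so $f=P^{1/L}\langle e,h\rangle+b_L$. The inequality $(\sigma(a)-\sigma(a'))^2\le(\sigma(a)-\sigma(a'))(a-a')$ gives

$$
\|h(x)-h(x')\|^2\le P^{-1/L}\,|f(x)-f(x')|\,|\zeta(x)-\zeta(x')| .
$$

Equal outputs therefore have equal features. As $\lambda\to0$, $P$ has a finite positive limit, the Lipschitz constant of $\zeta$ stays bounded, and $f(x_i)\to a^\delta y_i$. So $\Sigma_W\to0$, while the class means stay at least $(2a^\delta-o(1))P^{-1/L}$ apart. ∎

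### B.4 Proofs of Propositions 3.4 and 3.5

**Proposition 3.4.** Let $\delta=0$. The optimal objective tends to zero, so the product $P$ of a minimizer diverges. Take any network of normalized margin $\gamma'>0$, scale it to product $P$, and balance it. Optimality gives $\ell_0(\min_iy_if(x_i))\le N\ell_0(\gamma'P)$. The minimizer thus has normalized margin at least $\gamma'-o(1)$.

Let $\delta>0$, and take a network of depth $L-2$ with normalized margin $\gamma'>0$. Scale it to product $a^\delta/\gamma'$, clip it by (6), and balance it. Its loss is exactly $\ell_*$. A minimizer therefore has $P\le a^\delta/\gamma'$ and loss $\ell_*+O(\lambda)$. All its margins tend to $a^\delta$, which proves the claim.

Finally, $\gamma_L$ is nondecreasing, since a unit with a large bias reproduces the training outputs. By the Lipschitz bound, it is at most half the smallest distance between oppositely labelled points. So it has a finite positive limit. ∎

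**Proposition 3.5.** Take a negative point at the origin and positive points $x_1=(2,t)$ and $x_2=(2,-t')$, where $t,t'>0$ and $tt'=2C$. Then $\gamma=1$, $\alpha_2=t/(t+t')$ and $\|\Sigma_\alpha\|_{\rm op}=C$. For large $t$ we have $tt'>8+4t'/t$, which is equivalent to $\alpha_2\|x_2\|>2$.

For small $p>0$, define $v$ by $\langle v,x_1\rangle=2$ and $\langle v,x_2\rangle=2-p\|x_2\|$. Since $\langle x_1,x_2\rangle<0$, the function

$$
f(x)=\langle v,x\rangle+p\,\sigma\big(\langle x_2,x\rangle/\|x_2\|\big)-1
$$

has margin one at all three points. Add the positive points $(3,0),(4,0)$ and the negative points $(-1,0),(-2,0)$. Then Assumption 3.1(b) holds, the dual vector is unchanged, and $f$ still has margins at least one.

A unit with a large bias realizes the linear term on the data. After each unit is balanced, the norm product is

$$
\|v\|+p=1-p\big(\alpha_2\|x_2\|/2-1\big)+O(p^2)<1 .
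$$

Thus $\gamma_2>\gamma$. Theorem 3.2(i) would bound the limiting normalized margin by $\gamma$, contradicting Proposition 3.4 for $L\ge4$. ∎

## Appendix C: Proofs for Section 4

Both proofs use Lemma C.1 below. In both models, its formula for the training margins gives Assumption 3.1(b), since each class contains values of $r$ near two different numbers above one.

We also use the identity

$$
\mathrm{ECE}(F)=\sup_{|\psi|\le1}\mathbb E\big[\psi(C)\,(\mathbf 1\{yF>0\}-C)\big]. \tag{11}
$$

Put $R=\min(\max_ig(x_i),-\min_ig(x_i))$. Since $F_0=g$ on $\{|g|\le R\}$, (11) gives

$$
|\mathrm{ECE}(F_0/T)-\mathrm{ECE}(g/T)|\le2\,\mathbb P(|g|>R)\quad\text{for all }T. \tag{12}
$$

### C.1 Proof of Theorem 4.1

The law of $r$ is fixed and bounded, so (5) gives the hypotheses of Lemma C.1 with $r_0=0$. In the uniform example, $r$ has density $S(\theta r)/2$ on $[-2,2]$. Using $S(-t)\le e^{-t}$, for $\theta\ge6$ we get

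$$
2\kappa\ge\frac16-\frac2{\theta^2}-\frac2{\theta^3}>0.1>\frac1{12}+\frac2{\theta^3}+\frac6{\theta^4}\ge2\,\mathbb E[r^2(1-r)_+],
$$

which verifies (5).

By the lemma, the test score is obtained from $s$ by a scaling tending to one, a vanishing shift and vanishing independent noise. Since $s$ has a density in each class, the law of $(g,y)$ converges to that of $(s,y)$ in total variation. This gives (i) and (v). Also $R\to B$, so $\mathbb P(|g|>R)\to0$.

By (11), replacing $g$ by $s$ changes the ECE of any function of the score by $o(1)$, uniformly in the function. The logit $\theta s$ is exactly calibrated. With (12), this gives the claims about $F_0$ in (iii) and (iv). Before scaling, the cross-entropy logits diverge wherever $g\ne0$. So the confidence tends to one, and the ECE tends to the test error.

For label smoothing, put $\mathcal E(u)=\mathrm{ECE}(u\theta\operatorname{clip}_1(s))$. Explicitly,

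$$
\mathcal E(u)=\mathbb E\big[|S(u\theta|s|)-S(\theta|s|)|;\,|s|<1\big]
+\big|\mathbb E\big[S(u\theta)-S(\theta|s|);\,|s|\ge1\big]\big| .
$$

This continuous function decreases on $(0,1]$ and increases on $[B,\infty)$. It therefore has a minimum $\mathcal E^*=\mathcal E(u^*)$.

The first term vanishes only at $u=1$, where the second is positive. So $\mathcal E^*>0$. At $u=B$ the prediction is overconfident everywhere, so $\mathcal E(B)=\varepsilon-\mathbb E(1-C)<\varepsilon$. Together with (3), this proves (iii). Choosing $a^{\delta^*}=u^*\theta$ proves (ii).

Finally, on $\{s>(1+B)/2\}$ the output $F_\delta$ is constant outside an event of vanishing probability. The posterior $S(\theta s)$ has positive $L^1$ distance from the constants on that set. This completes (iv). ∎

### C.2 Proof of Theorem 4.2

**The learned score.** Choose $B\in(\max(1,\nu-m),3)$, and put $\rho=\mathbb P(r<1)$. Gaussian tail estimates give

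$$
\rho=N^{-(m-1)^2/\nu^2+o(1)},\qquad
\kappa\sim\frac{\rho\tau^2}{m-1},\qquad
\mathbb E(1-r)_+^3=O(\rho\tau^6),
$$

and $\mathbb E[r^2;r<-B]=N^{-(m+B)^2/\nu^2+o(1)}$. So Lemma C.1 applies with $r_0=1$, and its $\eta$ is polynomially small.

Given $y$, the score $g$ is Gaussian, with mean and variance polynomially close to those of $s$. On every fixed bounded interval, the ratio of their densities tends uniformly to one. Choose the interval so that both laws put mass $O(1/N)=o(\varepsilon)$ outside it. This proves (i).

For any sign-preserving function $F$ of $s$, taking constant $\psi$ in (11) gives

$$
\mathbb E|\mathbf 1\{yF>0\}-C|\le\varepsilon+\mathbb E(1-C)\le2\varepsilon+\mathrm{ECE}(F).
$$

Hence replacing $s$ by $g$ changes the ECE by $o(\varepsilon+\mathrm{ECE}(F))$, uniformly in $F$.

The largest $r_i$ in each class tends to $m+\nu$. So $R\to m+\nu$, and $\mathbb P(|g|>R)=N^{-1+o(1)}=o(\varepsilon)$. The logit $2ms/\tau^2$ is exactly calibrated, and (12) gives $\mathrm{ECE}^*(F_0)=o(\varepsilon)$.

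**The best temperature after clipping.** It remains to minimize the ECE of $2um\operatorname{clip}_1(s)/\tau^2$ over $u>0$. The set $\{|s|\ge1\}$ contributes

$$
A(u)=\big|\mathbb P(|s|\ge1)\,S(-2um/\tau^2)-\mathbb P(r\le-1)\big| .
$$

Here $\mathbb P(|s|\ge1)\to1$ and $\mathbb P(r\le-1)=o(\varepsilon)$. For fixed $u$, $S(-2um/\tau^2)=\varepsilon^{4u/m+o(1)}$. By monotonicity of $S$, for each $\zeta>0$ the ratio $A(u)/\varepsilon$ tends to infinity uniformly on $u\le m/4-\zeta$, and to zero uniformly on $u\ge m/4+\zeta$.

Let $\phi$ be the standard normal density. With $z=m|s|/\tau^2$, the set $\{|s|<1\}$ contributes

$$
I(u)=\frac{\tau\phi(m/\tau)}m\int_0^{m/\tau^2}e^{-\tau^2z^2/(2m^2)}\,2\cosh z\;\big|S(-2z)-S(-2uz)\big|\,dz .
$$

The prefactor is $(1+o(1))\varepsilon$, and $2\cosh z\,S(-2z)=e^{-z}$. For $u\ge1$, the integrand increases with $u$ and is at most $e^{-z}$. Dominated convergence gives $I(u)/\varepsilon\to\Psi(u)$.

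Taking $u=\max(1,m/4)+\zeta$ gives the upper bound in (ii) as $\zeta\to0$. If $m>4$ and $\zeta$ is small, the term $A$ excludes $u\le m/4-\zeta$, and all other $u$ have $I(u)\ge I(m/4-\zeta)$. This gives the lower bound.

**Abstention.** Since $R>m$, the events $\{|F_0|\ge m\}$ and $\{|g|\ge m\}$ agree. Their probability tends to $1/2$, and $\mathbb P(yg\le-m)=\varepsilon^{4+o(1)}$.

At either clipped value of $F_\delta$, the conditional error is

$$
\exp\big(-(1+o(1))(m+1)^2/(2\tau^2)\big)=\varepsilon^{(1+1/m)^2+o(1)}.
$$

At every other value it is at least $(1-o(1))S(-2m/\tau^2)=\varepsilon^{4/m+o(1)}$. This is larger, because $4/m<(1+1/m)^2$. Any acceptance rule based on $F_\delta$ averages these conditional errors, which proves (iii). ∎

### C.3 Supporting Lemma

The reduction to a squared hinge loss in this proof follows Shamir (2022).

**Lemma C.1.** *In model (4), allow the law of $r$ to depend on $N$. Put $\rho=\mathbb P(r<1)$ and $\eta=\sqrt{\rho/N}/\kappa$. Suppose that, for fixed $B\in[1,3)$ and $r_0\in[0,1]$,*

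$$
N\,\mathbb E[r^2;r<-B]\to0,\qquad \eta\rho/\kappa\to0,\qquad
\limsup\frac{\mathbb E[(1-r)_+(r-r_0)^2]}\kappa<3-B .
$$

*Then, with probability tending to one, the data are linearly separable and Assumption 3.1(a) holds. The signal weight $w_1$ and the bias $c$ satisfy $|w_1-1|+|c|=O_{\mathbb P}(\eta)$, and*

$$
y_ig(x_i)=\max(1,\;w_1r_i+cy_i+e_i),\qquad \|e\|=O_{\mathbb P}(N^{-1/2}).
$$

*On a test point, $g$ equals $w_1s+c$ plus an independent centered Gaussian of variance at most $2N/d$.*

*Proof.* Since $\kappa\le\rho/4$, we have $N^{-1/2}\le\eta\to0$ and $N\kappa\to\infty$. With probability tending to one, all $r_i\ge-B$.

**Optimality conditions.** Define the matrix $D$ by $(I+D)_{ij}=y_iy_j\langle\xi_i,\xi_j\rangle/(\kappa N)$. The singular values of a $d\times N$ standard Gaussian matrix lie within $\sqrt N+t$ of $\sqrt d$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001). Hence $\|D\|_{\rm op}=O_{\mathbb P}(1/N)$. In particular the inputs are linearly independent, so the data are separable and the dual vector is unique.

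Write $w=(\kappa N)^{-1}\sum_i\beta_iy_ix_i$, so that $\alpha_i=2\gamma^2\beta_i/(\kappa N)$, and put $e=D\beta$. The margin of point $i$ is $w_1r_i+cy_i+\beta_i+e_i$. The optimality conditions are

$$
\beta_i=(1-w_1r_i-cy_i-e_i)_+,\qquad
\frac1N\sum_i\beta_ir_i=\kappa w_1,\qquad \sum_i\beta_iy_i=0 . \tag{13}
$$

They give the formula for the margins, and

$$
\tfrac12\|\beta\|^2\le\kappa N\|w\|^2=\sum_i\beta_i\le\sqrt N\|\beta\| .
$$

Thus $\|\beta\|\le2\sqrt N$ and $\|e\|=O_{\mathbb P}(N^{-1/2})$. The nuisance part of a test score has variance at most $\|w\|^2\kappa N/d\le2N/d$.

**Locating $(w_1,c)$.** Freeze $e$. By (13), $(w_1,c)$ minimizes the convex function

$$
J(a,b)=\kappa a^2+\frac1N\sum_i(1-ar_i-by_i-e_i)_+^2 .
$$

Consider its gradient at $(1,0)$, first with $e=0$ and with the summands restricted to $r_i\ge-B$. By the definition of $\kappa$, this has mean $o(1/N)$ and variance $O(\rho/N)$. Restoring $e$ changes it by $O(\|e\|/\sqrt N)$. So $\|\nabla J(1,0)\|=O_{\mathbb P}(\kappa\eta)$.

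Since $r(1-r)_+\le\min\big(\tfrac14,(1-r)_+\big)$, we have $\mathbb P(r\le1-\kappa/(2\rho))\ge2\kappa$. With probability tending to one, at least $\kappa N$ samples lie in this range. On a ball around $(1,0)$ whose radius is a small constant times $\kappa/\rho$, their terms in $J$ are quadratic. For $|r_i|\le3$,

$$
(r_ip+y_iq)^2\ge q^2/20-p^2/2 .
$$

So $J$ is strongly convex on this ball, with constant of order $\kappa$. As $\eta=o(\kappa/\rho)$, its minimizer is within $O_{\mathbb P}(\eta)$ of $(1,0)$.

**The spectral condition.** By (13), $\max_i\beta_i\le1+B+o_{\mathbb P}(1)$, and

$$
\frac1N\sum_{r_i<1}|\beta_i-(1-r_i)|=O_{\mathbb P}(\rho\eta)=o_{\mathbb P}(\kappa).
$$

It follows that $N^{-1}\sum_{r_i<1}\beta_ir_i=\kappa+o_{\mathbb P}(\kappa)$. The middle identity in (13) then gives $N^{-1}\sum_{r_i\ge1}\beta_i=o_{\mathbb P}(\kappa)$. All support vectors have $-B\le r_i\le2$, so

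$$
\frac1N\sum_i\beta_i(r_i-r_0)^2\le\mathbb E[(1-r)_+(r-r_0)^2]+o_{\mathbb P}(\kappa).
$$

The signal entry of $\Sigma_\alpha$ is at most $\frac12\sum_i\alpha_i(r_i-r_0)^2$. Its nuisance block is at most $\frac12\sum_i\alpha_i\xi_i\xi_i^\top$, which has norm at most $\gamma^2(1+\|D\|_{\rm op})\max_i\beta_i$. The norm of a positive semidefinite matrix is at most the sum of the norms of its two diagonal blocks. Therefore

$$
\frac{\|\Sigma_\alpha\|_{\rm op}}{\gamma^2}\le\frac{\mathbb E[(1-r)_+(r-r_0)^2]}\kappa+1+B+o_{\mathbb P}(1),
$$

which is below $4$ with probability tending to one. ∎
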